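# How Much Can the Elastic Net Improve on the ℓ₂ Error of the Lasso when $p\gg n$?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual $\ell_2$ error bounds for the Elastic Net are barely smaller than those for the Lasso. We ask whether this is true of the errors themselves, taken uniformly over sparse vectors, for an arbitrary design. If the $\ell_1$ penalty dominates the noise, the Lasso inherits the error bounds of the Elastic Net up to a constant, whatever the ridge parameter. Under arbitrary tuning, an error $r$ for the naive Elastic Net over $2s$-sparse vectors implies an error at most $13\min\{(p/s)^{1/4},(n/s)^{1/2}\}\,r$ for the Lasso over $s$-sparse vectors. This factor is attained up to $p^{o(1)}$ whenever $p\ge ns$, even against a Lasso tuned by an oracle. The correction factor $1+\lambda_2$ can gain more than a further constant only on designs where the Lasso already has the standard fast rate.

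*Key words and phrases:* Elastic Net; naive Elastic Net; Lasso; restricted eigenvalue; worst-case design.

## 1. Introduction

Zou and Hastie (2005) added a ridge term to the Lasso of Tibshirani (1996), so that the estimator could share weight among correlated predictors and use more than $n$ of them. Bunea (2008), Hebiri and van de Geer (2011), and Liu and Jia bounded the error of the resulting Elastic Net under weakened restricted eigenvalue conditions. Liu and Jia observed that their bounds require a small ridge parameter, and concluded that the gain over the Lasso is minor. That conclusion compares two upper bounds. It does not exclude a large gain for other designs or other tuning parameters.

In this paper we compare the estimators directly, and determine how large the gain can be.

The data are
$$y=X\beta^*+\epsilon ,\tag{1.1}$$
with a deterministic $X\in\mathbb R^{n\times p}$. For $0<\lambda\le\infty$, $\lambda_1\ge0$ and $\lambda_2>0$, let
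$$\hat\beta(Lasso)\in\arg\min_b\ \tfrac1n\|y-Xb\|_2^2+\lambda\|b\|_1,\tag{1.2}$$
$$\hat\beta(naive)=\arg\min_b\ \tfrac1n\|y-Xb\|_2^2+\lambda_1\|b\|_1+\lambda_2\|b\|_2^2,\tag{1.3}$$
and $\hat\beta(EN)=(1+\lambda_2)\hat\beta(naive)$. The value $\lambda=\infty$ gives the zero estimator. Let $\mathbb B_0(s)$ be the set of $s$-sparse vectors, where $2\le 2s\le\min(n,p)$, and put
$$\Theta(s,M)=\{\beta\in\mathbb B_0(s):\|\beta\|_2\le M\},\qquad \mathbb B_q(R_q)=\{\beta:\|\beta\|_q^q\le R_q\}.$$

**Definition 1.** *Given $X$, $\epsilon$ and the tuning parameters, the uniform error of an estimator over a set $\Theta$ is*
$$\mathcal E(\Theta)=\sup_{\beta^*\in\Theta}\|\hat\beta-\beta^*\|_2 .$$
*For the Lasso, the supremum also runs over all solutions of (1.2).*

This is the quantity controlled by Bickel, Ritov and Tsybakov (2009) and by Liu and Jia, whose proofs work on a single noise event for all $\beta^*$. We show that the largest advantage of the Elastic Net in uniform error is governed by
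$$K=\min\{(p/s)^{1/4},\ (n/s)^{1/2}\}.\tag{1.4}$$

Earlier comparisons address different questions. Jia and Yu (2010) and Ke and Wang (2022) study variable selection. Lai and Yin (2013) show that a small ridge term preserves the recovery guarantees of $\ell_1$ minimization, while our upper bounds go in the converse direction. Ahsen, Challapalli and Vidyasagar (2017) show that the Elastic Net fails to achieve robust sparse recovery when amplitudes are unrestricted, which is why we bound $\|\beta^*\|_2$. For Gaussian designs and weak signals, Ghosh et al. (2025) find a second-order benefit of the ridge term on the classes $\Theta(s,M)$. Bellec (2018) proves that the compatibility condition is necessary for fast prediction by the Lasso.

The closest lower bound is due to Pathak and Ma (2024). On diagonal designs with $n\ge p$, they show that the oracle-tuned Lasso can lose a factor $(p/s)^{1/4}$, up to a logarithm, to soft-thresholded least squares. Their competitor requires full column rank and is not an Elastic Net. We know of no earlier bound on the advantage of the Elastic Net that holds for every design, and of no earlier polynomial advantage that holds uniformly over sparse vectors.

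Section 2 gives a general comparison inequality. Section 3 applies it under exact and weak sparsity and states the matching lower bound. Section 4 concludes, and the Appendix contains the proofs.

## 2. General Comparison Bounds

The results of this section are deterministic. Write $\Sigma=X^TX/n$, $\xi=X^T\epsilon/n$ and $\|h\|_\Sigma^2=h^T\Sigma h$. From now on $\hat\beta$ is a Lasso solution and $\Delta=\hat\beta-\beta^*$.

### 2.1. Review of standard facts about the Lasso

The optimality condition for (1.2) is
$$\Sigma\Delta+\tfrac\lambda2\hat z=\xi,\qquad \hat z\in\partial\|\hat\beta\|_1.\tag{2.1}$$
If $\lambda\ge4\|\xi\|_\infty$, comparing the objective at $\hat\beta$ and at $\beta^*$ gives, for every index set $S$,
$$\|\Delta\|_\Sigma^2\le\tfrac\lambda2\big(3\|\Delta_S\|_1+3\|\beta^*_{S^c}\|_1-\|\hat\beta_{S^c}\|_1\big).\tag{2.2}$$

The solutions of (1.2) form a polytope whose vertices have at most $n$ nonzero entries (see Tibshirani (2013)). Indeed, if the active columns are dependent, (2.1) shows that one can move in both directions along a null vector of these columns without changing the objective.

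### 2.2. Elastic Net

Let $B(\beta')$ be either version of the Elastic Net, computed from the response $X\beta'+\epsilon$. Put $\alpha=0$ for the naive version and $\alpha=\lambda_2/(1+\lambda_2)$ for the corrected one, and let $\mu=(1-\alpha)\lambda_2$. By strong convexity $B$ is continuous in $\beta'$. It satisfies
$$\Sigma\big((1-\alpha)B-\beta'\big)+\tfrac{\lambda_1}2z+\mu B=\xi,\qquad z\in\partial\|B\|_1.\tag{2.3}$$

Our main device is to evaluate the two estimators at different signals. Given a Lasso error $\Delta$, a fixed point argument produces a signal $\beta'$ at which both penalties push the Elastic Net towards making the same error.

**Proposition 1.** *Let $T$ be an index set, $r,m>0$ and $a\ge0$, with $a\sqrt{|T|}\le m$. Suppose that*
$$\|B(\beta')-\beta'\|_2\le r\quad\text{whenever }\ \beta'_{T^c}=\beta^*_{T^c}\ \text{ and }\ \|\beta'_T\|_2\le m+r .$$
*Then every Lasso solution with $\lambda=\lambda_1+2\mu a>0$ satisfies*
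$$\big(m-a\sqrt{|T|}\big)\big(\|\Delta_T\|_2-2r-\alpha m\big)_++a\|\hat\beta_{T^c}\|_1\le\big(r+\|\beta^*_{T^c}\|_2\big)\big(2a\sqrt p+\|\hat\beta_{T^c}\|_2\big).\tag{2.4}$$

The correction factor depends on the scale of $X$. To study it we use the normalization
$$\|X_j\|_2\le\sqrt n,\qquad j=1,\dots,p.\tag{2.5}$$

**Proposition 2.** *Assume (2.5), and suppose that $\mathcal E_{EN}(\Theta(s,M))\le r$ for some noise vector. If $\lambda_2M/(1+\lambda_2)>100r$, then*
$$\|Xh\|_2^2/n\ge\|h\|_2^2/16\quad\text{whenever }\ \|h_{S^c}\|_1\le3\|h_S\|_1\ \text{ for some }|S|\le s.\tag{2.6}$$

## 3. The Advantage of the Elastic Net under Sparsity Assumptions

**Comparison when the $\ell_1$ penalty dominates the noise**

**Theorem 1.** *Let $X$ and $\lambda_2>0$ be arbitrary, and let $\lambda_1>0$ satisfy $\lambda_1\ge4\|\xi\|_\infty$. Let $\mathcal E$ be the uniform error of either version of the Elastic Net, and run the Lasso with $\lambda=\lambda_1$.*

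*(a) If $\mathcal E(\Theta(2s,M))\le r$ and $0<r\le M/7$, then $\mathcal E_{Lasso}(\mathbb B_0(s))\le33r$.*

*(b) For $0<q\le1$, $\ \mathcal E_{Lasso}(\mathbb B_q(R_q))\le33\,\mathcal E(\mathbb B_q(15R_q))$.*

**Remarks:** Under (2.5) and $N(0,\sigma^2I)$ noise, the choice $\lambda_1=8\sigma\sqrt{\log p/n}$ of Liu and Jia meets the hypothesis with probability at least $1-2/p$. For this choice their conclusion therefore holds for the actual errors, with no eigenvalue condition and no restriction on $\lambda_2$. If $r>M/7$ in (a), the zero estimator already has error below $7r$ on $\Theta(s,M)$.

**Comparison under arbitrary tuning**

**Theorem 2.** *Let $\lambda_1\ge0$ and $\lambda_2,r,M>0$. The following holds for every $X$ and $\epsilon$.*

*(a) Take $\lambda=\lambda_1+2\lambda_2Kr/\sqrt p$ if $M>5Kr$, and $\lambda=\infty$ otherwise. Then*
$$\mathcal E_{naive}(\Theta(2s,M))\le r\quad\Longrightarrow\quad\mathcal E_{Lasso}(\Theta(s,M))\le13Kr.\tag{3.1}$$

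*(b) Assume (2.5) and $\mathcal E_{EN}(\Theta(2s,M))\le r$. If $\lambda_2M/(1+\lambda_2)\le100r$, then (a) applies with $101r$ in place of $r$. Otherwise, $\mathcal E_{Lasso}(\mathbb B_0(s))\le24\lambda\sqrt s$ for every positive $\lambda\ge4\|\xi\|_\infty$.*

The value of $\lambda$ in (a) does not depend on $\epsilon$, so a high-probability bound transfers with the same probability. In the second case of (b), the Lasso has the standard rate $\sigma\sqrt{s\log p/n}$.

The factor $K$ cannot be substantially reduced. Put
$$\Lambda=(\log p)\exp\sqrt{\log s\,\log\log p}.$$
Then $\Lambda=p^{o(1)}$, and $\Lambda$ is polylogarithmic in $p$ when $s$ is.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $16\le n\le p$, $p\ge\min(ns,s^3)$ and $K\ge\Lambda^C$, and let $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Then there exist a design satisfying (2.5), numbers $M,\lambda_1,\lambda_2>0$ and a vector $\beta^\circ\in\Theta(1,M)$ such that, with probability at least $1-3/p$:*

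*(a) both $\mathcal E_{naive}(\Theta(2s,M))$ and $\mathcal E_{EN}(\Theta(2s,M))$ are at most $\Lambda^CM/K$;*

*(b) for $\beta^*=\beta^\circ$, every Lasso solution at every $\lambda\in(0,\infty]$ has $\|\hat\beta-\beta^*\|_2\ge10^{-6}M$.*

**Remarks:** For example, let $p=n^2$ and $s=\lfloor n^\eta\rfloor$ with $0\le\eta<1$. The relative error of the Elastic Net can then be $n^{-(1-\eta)/2+o(1)}$ uniformly over sparse vectors, while the entire Lasso path stays a constant relative distance from a single one-sparse vector. By (3.1), the exponent is optimal. Part (b) covers cross-validation and every other data-driven choice of $\lambda$.

The construction combines two mechanisms. For small $\lambda$, the Lasso concentrates the noise on few columns, whereas the Elastic Net spreads it over many. This contrast is familiar from benign overfitting (Chatterji and Long (2022)); here we must also ensure that no sparse signal disturbs the spreading. For larger $\lambda$, the Lasso stops fitting that noise, and the design then makes it cheaper to explain the true signal by spurious columns.

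## 4. Conclusion

If the $\ell_1$ penalty dominates the noise, the ridge term is worth at most a constant in uniform $\ell_2$ error, under exact or weak sparsity. With unrestricted tuning and exact sparsity, it can be worth $\min\{(p/s)^{1/4},(n/s)^{1/2}\}$ up to a factor $p^{o(1)}$, and no more.

These results have limits. The upper bounds assume accuracy of the Elastic Net on a slightly larger class, and they need the supremum over $\beta^*$ to be taken for a fixed noise vector. The lower bound needs neither convention. Its design is badly conditioned and its Elastic Net nearly interpolates the data, so it describes the worst case and not typical behaviour. We have not determined the largest advantage over $\ell_q$-balls under unrestricted tuning.

## Appendix: Proofs

Auxiliary letters are local to each proof.

**Proof of Proposition 1**

For $\beta'$ as in the hypothesis, write $u=B(\beta')-\beta'$ and $v=(\Delta-u)_T$, and let
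$$\psi(v)=\frac{m\,v}{\max\{\|v\|_2,\ r+\alpha m\}}.$$
The map $\beta'_T\mapsto-u_T-\psi(v)$ is continuous and sends the ball of radius $m+r$ into itself. By Brouwer's theorem it has a fixed point, and there $B_T=-\psi(v)$.

At this point put $d=\Delta-((1-\alpha)B-\beta')$. Then
$$d_T=v-\alpha\psi(v),\qquad d_{T^c}=\big(\hat\beta-(1-\alpha)B\big)_{T^c}.$$
Both $d_T$ and $-B_T$ are positive multiples of $v$. Subtracting (2.3) from (2.1) gives
$$\Sigma d=\tfrac{\lambda_1}2(z-\hat z)+\mu(B-a\hat z).$$
For every $j$ we have $(z_j-\hat z_j)d_j\le0$. On $T$ this holds because $z_jd_j=-|d_j|$, and off $T$ it is monotonicity of the subdifferential. Since $d^T\Sigma d\ge0$, it follows that
$$0\le\langle B,d\rangle-a\langle\hat z,d\rangle.\tag{A.1}$$

Let $D=(\|d_T\|_2-r)_+$. If $\|v\|_2<r+\alpha m$, then $\|d_T\|_2\le r$. Otherwise $\|B_T\|_2=m$. In both cases,
$$\langle B_T,d_T\rangle\le-mD,\qquad-\langle\hat z_T,d_T\rangle\le\sqrt{|T|}\,(D+r).$$
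With $\rho=r+\|\beta^*_{T^c}\|_2\ge\|B_{T^c}\|_2$, we also have
$$\langle B_{T^c},d_{T^c}\rangle\le\rho\|\hat\beta_{T^c}\|_2,\qquad-\langle\hat z_{T^c},d_{T^c}\rangle\le-\|\hat\beta_{T^c}\|_1+\rho\sqrt p .$$
Insert these four bounds in (A.1), and use $\|d_T\|_2\ge\|\Delta_T\|_2-r-\alpha m$. This gives (2.4). ∎

**Proof of Proposition 2**

Here $\mu=\alpha$ and $M\ge\alpha M>100r$. Let $\beta$ be $s$-sparse with $\|\beta\|_2=M$. Let $\bar B$ and $\bar z$ be half the differences between the values of $B$ and $z$ at $\beta$ and at $-\beta$. Then $\|\bar B-\beta\|_2\le r$, $\|\bar z\|_\infty\le1$ and $\bar z_j\bar B_j\ge0$ for all $j$. By (2.3),
$$\Sigma w=g,\qquad\text{where }\ w=\beta-(1-\alpha)\bar B,\quad g=\tfrac{\lambda_1}2\bar z+\alpha\bar B .$$
Off the support of $\beta$ we have $w_jg_j\le0$. Hence, with $G=\lambda_1\sqrt s/2+\alpha M$,
$$\|w\|_\Sigma^2\le(\alpha M+r)(G+\alpha r).\tag{A.2}$$

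First let $\beta$ have $s$ entries equal to $\pm M/\sqrt s$. By (2.5) and averaging, the signs can be chosen so that $\|\beta\|_\Sigma\le M$. Since $\langle\beta,\bar z\rangle\ge\|\beta\|_1-2\sqrt s\,r$,
$$G(M-2r)\le\langle\beta,g\rangle\le M\|w\|_\Sigma .$$
Together with (A.2) and $\alpha r\le Gr/M$, this yields
$$G\le(\alpha M+r)\frac{1+r/M}{(1-2r/M)^2}\le\alpha M+8r.$$
Thus $\lambda_1\sqrt s\le16r$, and (A.2) gives $\|w\|_\Sigma\le\alpha M+5r$ for every choice of $\beta$.

Now let $h\ne0$ lie in the cone of (2.6), and let $T$ index its $s$ largest entries in absolute value. Then $\|h\|_1\le4\sqrt s\|h_T\|_2$ and $\|h\|_2\le2\|h_T\|_2$. For $\beta=Mh_T/\|h_T\|_2$,
$$(\alpha M+5r)\|h\|_\Sigma\ge\langle h,g\rangle\ge\alpha M\|h_T\|_2-r\|h\|_2-\tfrac{\lambda_1}2\|h\|_1\ge(\alpha M-34r)\|h_T\|_2 .$$
Therefore $\|h\|_\Sigma\ge\|h_T\|_2/2\ge\|h\|_2/4$. ∎

**Proof of Theorem 1**

For an integer $k$ chosen below, let $S$ index the $k$ largest entries of $\beta^*$ in absolute value. Form $T$ by adding the indices of the $k$ largest entries of $\hat\beta_{S^c}$. If too few indices are available, take them all. Put $x=\|\Delta_T\|_2$ and $R=\|\hat\beta_{T^c}\|_2$. Then
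$$R^2\le\|\hat\beta_{T\setminus S}\|_1\|\hat\beta_{T^c}\|_1/k\le\|\hat\beta_{S^c}\|_1^2/(4k).$$

Suppose that $\|\beta^*_{S^c}\|_2\le r$, that $\|\beta^*_{S^c}\|_1\le r\sqrt k$, and that Proposition 1 applies with $m=6r$ and $a=0$. By (2.2), $R\le\frac32(x+r)$. By (2.4),
$$6r(x-8r)\le2rR\le3r(x+r).$$
So $x\le17r$, $R\le27r$, and $\|\Delta\|_2\le\sqrt{17^2+28^2}\,r\le33r$. In (a), all three suppositions hold with $k=s$.

For (b), take any $r>\mathcal E(\mathbb B_q(15R_q))$. If $r^q>R_q$, then (2.2) with $S=\emptyset$ gives $\|\Delta\|_2\le4\|\beta^*\|_1\le4r$. Otherwise define $k_0\ge1$ by $k_0^{1-q/2}r^q=R_q$, and take $k=\lceil k_0\rceil\le2k_0$. The entries of $\beta^*_{S^c}$ are at most $(R_q/k)^{1/q}$ in absolute value, so
$$\max\{\|\beta^*_{S^c}\|_2,\ \|\beta^*_{S^c}\|_1/\sqrt k\}\le R_q^{1/q}k^{1/2-1/q}\le r.$$
If $\|\beta'_T\|_2\le7r$, then $\|\beta'_T\|_q^q\le(4k_0)^{1-q/2}(7r)^q\le14R_q$. The signals required by Proposition 1 therefore lie in $\mathbb B_q(15R_q)$. ∎

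**Proof of Theorem 2**

(a) We may assume $M>5Kr$. Define $T$, $x$ and $R$ as in the previous proof, with $k=s$. Then $\|\Delta\|_2^2=x^2+R^2$ and $\|\hat\beta_{T^c}\|_\infty\le x/\sqrt s$.

Apply Proposition 1 with $\alpha=0$, $m=M-r$ and $a=Kr/\sqrt p$. Since $a\sqrt s\le r/K\le r$, we have $m-a\sqrt{2s}\ge2Kr$. Hence
$$x\le3r+\frac R{2K},\qquad a\|\hat\beta_{T^c}\|_1\le r(2Kr+R).$$

If $K=(p/s)^{1/4}$, then $a\sqrt s=r/K$, and
$$R^2\le\frac x{\sqrt s}\|\hat\beta_{T^c}\|_1\le\Big(3Kr+\frac R2\Big)(2Kr+R).$$
This forces $R\le10Kr$.

If $K=(n/s)^{1/2}$, it suffices by convexity of the norm to treat vertices of the solution set. These are $n$-sparse, so $R\le Kx\le3Kr+R/2$, and $R\le6Kr$.

In both cases $x\le8r$ and $\|\Delta\|_2\le13Kr$.

(b) If $\alpha M\le100r$, then $\hat\beta(naive)=(1-\alpha)\hat\beta(EN)$ has error at most $r+\alpha M\le101r$. Otherwise (2.6) and (2.2) give $\|\Delta\|_2^2/16\le\frac32\lambda\sqrt s\|\Delta\|_2$. ∎

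**Proof of Theorem 3**

The constants $C_i$ and $c_1$, and those implicit in $\Lambda^{O(1)}$, are universal. Put $P_\theta(b)=\|b\|_1+\frac\theta2\|b\|_2^2$. If $b$ minimizes $P_\theta$ over an affine set containing $b'$, first-order optimality gives
$$\|b\|_1-\|b'\|_1\le\theta\langle b,b'-b\rangle\le\theta\min\{\|b\|_\infty,\|b'\|_\infty\}\,\|b'-b\|_1.\tag{A.3}$$
The second inequality uses $\langle b,b'-b\rangle\le\langle b',b'-b\rangle$.

With $C_1$ large and $c_1$ small, define
$$t=\Big\lceil\sqrt{\log(2s)/\log\log p}\,\Big\rceil,\qquad F=\lceil(2s)^{1/t}\rceil,\qquad g=F^t,$$
$$k=\lceil C_1tg\log p\rceil,\qquad\phi=\frac{c_1}{t\log p}.$$
Then $g\ge2s$, $\ 400g\le k\le s\Lambda^{O(1)}$, and $F\phi^{-t}\le\Lambda^{O(1)}$.

*Step 1. A subspace on which the Elastic Net spreads the noise.*

**Lemma 1.** *Let $N$ be even, with $C_2k\le N\le p/g$. There is a subspace $V\subset\mathbb R^{gN}$ of codimension less than $k$, containing the all-ones vector $\mathbf 1$, with the following property. Let $\beta$ have $s'\le2s$ nonzero entries, let $\theta>0$, and let $h$ minimize $P_\theta(\beta+h)$ over $\{h\in V:\mathbf 1^Th=\sqrt k\,x\}$. If $\theta(\|\beta\|_\infty+\|h\|_\infty)\le1/10$, then*
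$$\|h\|_2^2\le\Lambda^{O(1)}x^2\,(s'/s+1/N).$$

*Proof.* We use two standard facts about a $k'\times N'$ matrix $G$ with independent $N(0,1)$ entries, where $N'\le p$. For a universal $C_0$, each holds with probability at least $1-p^{-2}$.

* If $k'\ge C_0\ell\log p$, then $\frac12\|h\|_2\le\|Gh\|_2/\sqrt{k'}\le2\|h\|_2$ for all $\ell$-sparse $h$ (Foucart and Rauhut (2013), Chapter 9).
* If $N'\ge C_0(k'+\log p)$, then $\|G^Tu\|_1\ge N'\|u\|_2/2$ for all $u$ (Figiel, Lindenstrauss and Milman (1977)). By duality, $G[-1,1]^{N'}$ then contains the Euclidean ball of radius $N'/2$, as in Lyubarskii and Vershynin (2010).

Take a complete $F$-ary tree with $g$ leaves, and give each leaf $N$ coordinates. For a node $\nu$, let $g_\nu$ be its number of leaves and $h_\nu$ the restriction of $h$ to their coordinates. Attach to each node, leaves included, an independent Gaussian matrix $G_\nu$ acting on $h_\nu$. It has $\lceil C_0\ell\log p\rceil$ rows, where $\ell=200^2g_\nu$.

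Split a vector $f$ into pieces of size $\ell$ in order of decreasing magnitude. The pieces after the first have $\ell_2$ norms summing to at most $\|f\|_1/\sqrt\ell$. So the first fact gives
$$\|G_\nu f\|_2\le C_3\sqrt{\log p}\,\big(\sqrt{g_\nu}\|f\|_2+\|f\|_1\big),\tag{A.4}$$
$$G_\nu f=0\ \Longrightarrow\ \|f\|_2\le5\|f\|_1/\sqrt\ell=\|f\|_1/(40\sqrt{g_\nu}).\tag{A.5}$$
For each leaf, stack the restrictions to that leaf of the $t+1$ matrices on its path to the root. Apply the second fact to the differences of $N/2$ disjoint pairs of columns. It shows that
$$\text{the image of }\{f:\mathbf 1^Tf=0,\ \|f\|_\infty\le1/N\}\text{ under the stack contains the ball of radius }1/4.\tag{A.6}$$
By a union bound, we can fix matrices for which (A.4)–(A.6) hold at all nodes and leaves.

Let $\Pi$ subtract the mean within each leaf, and set
$$V=\{h:\ \text{all leaf sums are equal, and }G_\nu\Pi h_\nu=0\text{ for all }\nu\}.$$
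This subspace contains $\mathbf 1$ and has codimension less than $k$. In the minimization problem every leaf sum equals $m=\sqrt k\,x/g$.

We localize the effect of $\beta$ by a stopping rule of Calderón–Zygmund type. Working up from the leaves, *mark* $\nu$ if either of the following holds:

1. $\beta_\nu$ has more than $g_\nu/F$ nonzero entries;
2. at least $\phi g_\nu$ of its leaves belong to marked proper descendants.

A leaf is *covered* if it belongs to a marked node. A node is *free* if neither it nor any ancestor is marked. Note that $\beta$ vanishes on uncovered leaves.

Let $n_j$ count the leaves in marked nodes of height at most $j$, with $n_{-1}=0$. At each height, the first rule covers at most $Fs'$ leaves. So $n_j\le n_{j-1}/\phi+Fs'$, and at most $2F\phi^{-t}s'$ leaves are covered in total.

Let $\bar h$ solve the relaxed problem in which the constraints $G_\nu\Pi h_\nu=0$ are dropped at free nodes. This problem separates over maximal marked nodes and uncovered leaves. On an uncovered leaf, $\bar h$ is constant and equal to $m/N$.

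Let $\nu$ be a maximal marked node. Then $\beta_\nu$ has at most $g_\nu$ nonzero entries, because $\nu$ is the root or has an unmarked parent. By (A.5),
$$\|\bar h_\nu\|_2\le\frac{2\|\bar h_\nu\|_1}{40\sqrt{g_\nu}}+\frac{\|\bar h_\nu\|_1}{\sqrt N}\le\frac{\|\bar h_\nu\|_1}{10\sqrt{g_\nu}}.$$
Hence $\|\beta_\nu+\bar h_\nu\|_1\ge\|\beta_\nu\|_1+0.8\|\bar h_\nu\|_1$. Compare $\bar h_\nu$ with the constant vector $m/N$, using (A.3) and $|m|/N\le\|h\|_\infty$. This gives
$$0.8\|\bar h_\nu\|_1-g_\nu|m|\le0.1\big(\|\bar h_\nu\|_1+g_\nu|m|\big).$$
Therefore
$$\|\bar h_\nu\|_1\le2g_\nu|m|,\qquad\|\bar h_\nu\|_2^2\le g_\nu m^2.\tag{A.7}$$

We now restore the dropped constraints. A free node $\nu$ has fewer than $\phi g_\nu$ covered leaves, and $\Pi\bar h$ vanishes on its other $g'_\nu\ge g_\nu/2$ leaves. By (A.4) and (A.7),
$$\|G_\nu\Pi\bar h_\nu\|_2\le5C_3\sqrt{\phi\log p}\ g_\nu|m|.$$
All nodes on the path from an uncovered leaf to the root are free. Assign to that leaf the target $-G_\nu\Pi\bar h_\nu/g'_\nu$ for each such node $\nu$. The stacked target has norm at most
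$$10C_3\sqrt{(t+1)\phi\log p}\,|m|\le|m|/4 .$$
By (A.6) there is a vector $f$, supported on uncovered leaves, with zero leaf sums and $\|f\|_\infty\le|m|/N$, such that $\bar h+f\in V$.

Adding $f$ reverses no signs, so $P_\theta(\beta+\bar h+f)=P_\theta(\beta+\bar h)+\frac\theta2\|f\|_2^2$. Strong convexity of the relaxed problem now gives
$$\tfrac\theta2\|h-\bar h\|_2^2\le P_\theta(\beta+h)-P_\theta(\beta+\bar h)\le\tfrac\theta2\|f\|_2^2\le\tfrac\theta2\,gm^2/N.$$
Finally, $\|\bar h\|_2^2\le m^2(2F\phi^{-t}s'+g/N)$ by (A.7). Substituting $m^2=kx^2/g^2$ proves the lemma. ∎

The polytope $\{h\in V:h\ge0,\ \mathbf 1^Th=1\}$ is nonempty and is cut out of the orthant by at most $k$ equations. Fix a vertex $h^*$. Its support $J$ has at most $k$ elements.

*Step 2. The design.*

Let $L=\lfloor K^2/\Lambda^{C_4}\rfloor$, and let $N$ be the largest even integer with $1+L(gN+4k)\le p$. The hypotheses give $K^2s\le n$, $K^4s\le p$ and $K^2s^2\le p$. So for $C_4$ large,
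$$12Lk\le n,\qquad N\ge p/(3Lg)\ge\max(L,C_2k).$$
Put $M=\sqrt L$ and $c=10^{-6}$. For $C$ large, $K\ge\Lambda^C$ ensures that $2\sqrt{\log p}\le cM$.

Divide the $p$ coordinates into one coordinate labelled $0$, then $L$ blocks, and fewer than $2Lg$ spare coordinates. Block $i$ consists of a *carrier* $h^{(i)}\in\mathbb R^{gN}$ and a *switch* made of four groups of $k$ coordinates. Let $x_i=\mathbf 1^Th^{(i)}/\sqrt k$, and let $a_i^+,a_i^-,b_i^+,b_i^-$ be $M$ times the four group sums.

Let $U$ be the subspace of vectors $h$ that vanish on the spare coordinates, are constant on each group, and satisfy
$$h^{(i)}\in V,\qquad a_i^++a_i^-=400x_i,\qquad b_i^++b_i^-=w\qquad(i\le L)$$
for a common number $w=w(h)$. Put $\omega_i=a_i^+-a_i^-$ and $v_i=\omega_i+b_i^+-b_i^-$. Then $h_0$, $w$ and the triples $(h^{(i)},\omega_i,v_i)$ parametrize $U$ freely. The $\ell_1$ norm of switch $i$ is
$$M^{-1}\big[\max(400|x_i|,|\omega_i|)+\max(|w|,|v_i-\omega_i|)\big].\tag{A.8}$$
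Its minimum over $\omega_i$ is $M^{-1}\max(400|x_i|+|w|,\ |v_i|)$.

For $0\le\zeta\le1$, define $2L+1$ measurements on $U$ by
$$A_\zeta h=\Big(h_0+\tfrac12Mw,\ \ \big(x_i+\zeta\mathbf 1_J^Th^{(i)}/\sqrt k\big)_{i\le L},\ \ (v_i)_{i\le L}\Big).$$
Extend $A_\zeta$ by zero on $U^\perp$. Form the matrix $Z$ from $A_\zeta$, followed by $H$ times an orthonormal basis of $U^\perp$, where $H$ will be large. This uses at most $12Lk$ rows; add zero rows to reach $n$.

Until Step 5 we use the design $Z$ and noise $e\sim N(0,I_n)$. The error $\Delta$ of the naive Elastic Net ($\theta>0$) or of the Lasso ($\theta=0$) at the signal $\beta$ then minimizes
$$\tfrac12\|e-Z\Delta\|_2^2+\bar\lambda P_\theta(\beta+\Delta).\tag{A.9}$$

Write $\bar e=(e_0,(e_i),(e'_i))$ for the noise in the first $2L+1$ rows. Call block $i$ *good* if $|e_i|$ and $|e_i'|$ both lie in $[0.02,3]$. This has probability above $0.95$. Let $\Omega$ be the compact set of $e$ for which $\|e\|_\infty\le2\sqrt{\log p}$ and at least $0.9L$ blocks are good. By the Gaussian tail bound and Hoeffding's inequality,
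$$P(\Omega)\ge1-2/p-\exp(-L/200)\ge1-3/p.$$

*Step 3. The Elastic Net is accurate.*

Let $e\in\Omega$ and $\beta\in\Theta(2s,M)$. We first study the minimizer $h$ of the limiting problem
$$\min_{h\in U}\ \tfrac12\|\bar e-A_0h\|_2^2+\bar\lambda P_\theta(\beta+h).$$
The map $A_0$ is onto. Comparison with an exact fit gives a number $Q$, independent of $e$, $\beta$, $\bar\lambda$ and $\theta\le1$, such that
$$\tfrac12\|\bar e-A_0h\|_2^2+\bar\lambda\|\beta+h\|_1\le\bar\lambda Q.$$
We can therefore fix $\bar\lambda,\theta>0$ so that, for all these $e$ and $\beta$,
$$\|\bar e-A_0h\|_\infty\le0.01,\qquad\theta(\|\beta\|_\infty+\|h\|_\infty)\le0.1 .$$

By (A.3), no move $f\in U\cap\ker A_0$ lowers $\|\beta+h\|_1$ by more than $0.1\|f\|_1$. The switch part $f'$ of a move has $\|f'\|_\infty\le\|f'\|_1/k$. So computing its effect from (A.8), as if $\beta$ were zero, introduces an error of at most $(4s/k)\|f'\|_1\le0.01\|f'\|_1$.

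We claim that $w=0$. Consider the move that sets $w$ to zero, adds $Mw/2$ to $h_0$, and in each good block moves $\omega_i$ towards $v_i$ by $\min(|w|,|v_i-\omega_i|)$. It preserves $A_0h$, and it has $\|f'\|_1\le2M|w|$ and $\|f\|_1\le2.5M|w|$.

In a good block, $|v_i|\le3.01<400|x_i|$. So the first maximum in (A.8) does not increase, and the second falls by $|w|$. In the other blocks (A.8) does not increase. The move therefore lowers $\|\beta+h\|_1$ by at least
$$(0.9-0.5-0.02)M|w|=0.38M|w|.$$
This cannot exceed $0.25M|w|$, so $w=0$.

We can now bound each part of $h$.

* Since $w=0$, we have $|h_0|\le|e_0|+0.01$.
* Let $\gamma_i$ be the $\ell_1$ norm of switch $i$, and $\gamma_i'=M^{-1}\max(400|x_i|,|v_i|)$. Moving $\omega_i$ to a minimizer of (A.8) shows that $\gamma_i-\gamma_i'\le0.11(\gamma_i+\gamma_i')$. Hence $\gamma_i\le2\gamma_i'$, and $\sum_i\gamma_i^2=O(\log p)$.
* Each carrier solves the problem in Lemma 1. The sparsities sum to at most $2s$, and $L\le N$, so $\sum_i\|h^{(i)}\|_2^2\le\Lambda^{O(1)}$.

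Thus $\|h\|_2\le\Lambda^{O(1)}$.

Return to (A.9) with the same $\bar\lambda$ and $\theta$, and write $\Delta=\tilde h+\rho$ with $\tilde h\in U$ and $\rho\in U^\perp$. Comparison with $\Delta=0$ gives $\|\rho\|_2=O(1/H)$, uniformly in $e$, $\beta$ and $\zeta$. The vector $\tilde h$ solves the limiting problem with $A_\zeta$ in place of $A_0$ and $\beta+\rho$ in place of $\beta$. By strong convexity, that solution is continuous in $(\zeta,\beta+\rho,e)$, and hence uniformly continuous on compact sets. So we can fix $\zeta\in(0,1]$ such that, for all large $H$,
$$\|\Delta\|_2\le\Lambda^{O(1)}\qquad\text{for all }e\in\Omega\text{ and }\beta\in\Theta(2s,M).\tag{A.10}$$

*Step 4. The whole Lasso path fails.*

Let $\beta^\circ$ equal $M$ at coordinate $0$ and vanish elsewhere. Suppose that for some $e\in\Omega$ and some $\bar\lambda>0$, a Lasso error satisfies $\|\Delta\|_2<cM$. Write $\Delta=h+\rho$ with $h\in U$ and $\rho\in U^\perp$.

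The estimate is positive at coordinate $0$, so optimality in that coordinate gives
$$\bar\lambda=e_0-h_0-\tfrac12Mw.\tag{A.11}$$
In particular $\bar\lambda$ is bounded independently of $H$. Optimality along $U^\perp$ gives $\|\rho\|_2\le\|e\|_2/H+\bar\lambda\sqrt p/H^2$. We can therefore fix $H$ in advance, so large that (A.10) holds and $\tau:=2\|\rho\|_1\le c\zeta/4$. By optimality of $\Delta$, no move in $U\cap\ker A_\zeta$ lowers $\|\beta^\circ+h\|_1$ by more than $\tau$.

We first show that most $x_i$ are small. Suppose that $\delta_i:=|\mathbf 1^Th^{(i)}|-\|h^{(i)}_J\|_1>0$. Replace $h^{(i)}$ by
$$\frac{\mathbf 1^Th^{(i)}+\zeta\mathbf 1_J^Th^{(i)}}{1+\zeta}\ h^*,$$
keeping the other parameters fixed. This preserves $A_\zeta h$. It lowers both $\|h^{(i)}\|_1$ and $|\mathbf 1^Th^{(i)}|$ by at least $\zeta\delta_i/2$, and so it does not increase (A.8). Hence $\delta_i\le2\tau/\zeta\le c/2$ for every $i$. Since $|J|\le k$,
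$$|x_i|\le\|h^{(i)}\|_2+c/2 .$$
Because $\|h\|_2^2<c^2L$, at least $0.9L$ blocks have $|x_i|\le4c$.

Now keep the carriers and the $v_i$ fixed. Increase $w$ by $c$, decrease $h_0$ by $cM/2$, and optimize the $\omega_i$. This move preserves $A_\zeta h$ and saves $cM/2$ at coordinate $0$. The $\ell_1$ norm of the switches rises by at most $\Phi(w+c)-\Phi(w)$, where
$$\Phi(w')=M^{-1}\sum_{i\le L}\max(400|x_i|+|w'|,\ |v_i|).$$

If $w\le-c$, then $\Phi(w+c)\le\Phi(w)$. The net saving exceeds $\tau$, a contradiction.

If $w>-c$, then (A.11) gives $\bar\lambda\le3cM$ and $w\le4c$. The direction that increases both $\omega_i$ and $v_i$ by one lies in $U$, has $\ell_1$ norm $1/M$, and changes only the measurement $v_i$. Optimality in this direction gives $|v_i-e_i'|\le\bar\lambda/M\le3c$.

At least $0.8L$ blocks are good and have $|x_i|\le4c$. In each of them,
$$|v_i|\ge0.02-3c>1605c\ge400|x_i|+|w'|\qquad\text{for all }w'\in[w,w+c].$$
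These blocks contribute nothing to the change in $\Phi$, so $\Phi(w+c)-\Phi(w)\le0.2cM$. The net saving is at least $0.3cM>\tau$, again a contradiction. Every Lasso solution therefore has error at least $cM$ on $\Omega$.

*Step 5. Normalization.*

For $\kappa>0$, set $X=\sigma Z/\kappa$ and $\epsilon=\sigma e$, and multiply $M$ and all signals by $\kappa$. With $\bar\lambda$ and $\theta$ from Step 3, problem (A.9) becomes (1.3) with
$$\lambda_1=\frac{2\sigma^2\bar\lambda}{n\kappa},\qquad\lambda_2=\frac{\sigma^2\bar\lambda\theta}{n\kappa^2}.$$
The Lasso path is reparametrized in the same way, and errors relative to $M$ are unchanged. This proves (b).

For $\kappa$ large, (2.5) holds and $\lambda_2\le L^{-1/2}$. By (A.10), the naive estimator has relative error at most $\Lambda^{O(1)}/\sqrt L\le\Lambda^{O(1)}/K$. The same holds for the corrected estimator, since $\mathcal E_{EN}\le(1+\lambda_2)\mathcal E_{naive}+\lambda_2M$. This proves (a). ∎

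## References

Ahsen, M. E., Challapalli, N. and Vidyasagar, M. (2017). Two new approaches to compressed sensing exhibiting both robust sparse recovery and the grouping effect. *J. Mach. Learn. Res.* **18**. arXiv:1410.8229.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* **2**, 1153-1194.

Chatterji, N. S. and Long, P. M. (2022). Foolish crowds support benign overfitting. *J. Mach. Learn. Res.* **23**.

Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* **139**, 53-94.

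Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Ghosh, S., Guo, Y., Weng, H. and Maleki, A. (2025). Signal-to-noise ratio aware minimax analysis of sparse linear regression. arXiv:2501.13323.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* **5**, 1184-1226.

Jia, J. and Yu, B. (2010). On model selection consistency of the elastic net when $p\gg n$. *Statist. Sinica* **20**, 595-611.

Ke, Z. T. and Wang, L. (2022). A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.

Lai, M.-J. and Yin, W. (2013). Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.* **6**, 1059-1091.

Liu, H. and Jia, J. On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

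Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* **56**, 3491-3501.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc. B* **58**, 267-288.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7**, 1456-1490.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301-320.
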